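\documentclass[aps,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Do}[1]{\mathrm{do}(#1)}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\corr}[1]{\langle #1\rangle}
\newcommand{\pauli}{\boldsymbol{\sigma}}
\renewcommand{\vec}{\mathbf}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Bell-Nonlocal States That Violate No Observational-Interventional Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With binary variables, the instrumental scenario with interventions reproduces the CHSH test. We ask which entangled states it can detect when its variables take arbitrarily many values. We prove that a two-qubit Werner state has a classical instrumental model, for all POVMs and including interventions, if and only if its visibility is at most $1/\sqrt2$. These states are already Bell nonlocal above visibility $0.6961$, so Bell nonlocality does not imply instrumental nonclassicality. For binary outcomes and any number of treatments, we show that the Horodecki criterion is necessary and sufficient for a violation by any two-qubit state whose outcome-side marginal is maximally mixed. In contrast, when detector losses bias the outcomes, new hybrid inequalities with four or more treatments detect states that satisfy CHSH.
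\end{abstract}

\maketitle

\section{Introduction}

A basic way to assess a test of nonclassicality is to determine which quantum states it detects. The standard benchmark is the two-qubit Werner state \cite{werner}
\begin{equation}
\rho_v=v\,|\Psi^-\rangle\langle\Psi^-|+(1-v)\,\eye/4 ,
\end{equation}
where $|\Psi^-\rangle$ is the singlet. It is entangled for $v>1/3$ and steerable exactly for $v>1/2$ \cite{zhangchitambar,renner}. It violates the Clauser-Horne-Shimony-Holt (CHSH) inequality for $v>1/\sqrt2$, but Bell inequalities with more settings do better \cite{vertesi}. The Bell threshold is $1/K_G(3)$, with $K_G(3)$ the Grothendieck constant of order three. This holds for projective measurements \cite{acin} and, by a recent computer-assisted proof, for all POVMs \cite{zhang}. The threshold is below $0.6961$ \cite{designolle}, and the latest bounds place it near $0.692$ (see \cite{capibara}).

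The instrumental scenario \cite{pearl} provides a different device-independent test, in which the outcome of one party selects the measurement of the other. It admits quantum violations \cite{chaves}, and the known results suggest that it is about as powerful as a Bell test. Van Himbeeck \emph{et al.}~\cite{himbeeck} turned every Bell inequality with two outputs for Alice and two inputs for Bob into an instrumental one. Gachechiladze \emph{et al.}~\cite{gachechiladze} showed that, with interventions, every pure entangled state is detected. Poderini \emph{et al.}~\cite{poderini} introduced the polytope of joint observational and interventional data. For binary treatment and outcome they found a single nontrivial class of inequalities, called $I_{l22}$, which is equivalent to CHSH. In a neighboring model, where Bob receives Alice's outcome and also keeps a free input, Vieira \emph{et al.}~\cite{vieira} proved that a qubit-qudit state is classical for all projective measurements exactly when it is Bell local. They obtained a separation by confining Alice's measurements to a hemisphere.

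It is therefore natural to ask what happens when the cardinalities are unrestricted. Do larger hybrid inequalities detect more states than $I_{l22}$, as larger Bell inequalities do relative to CHSH? Do they eventually detect every nonlocal state? We show that the answer to the second question is negative. For Werner states, no hybrid inequality of any size improves on $I_{l22}$, whatever POVMs are used. For binary outcomes the same holds for every two-qubit state with a maximally mixed marginal on Bob's side. The answer to the first question is nevertheless positive, as we show with a lossy singlet. All proofs are analytic.

Section~\ref{sec:scenario} fixes the notation and recalls a criterion for classicality. Section~\ref{sec:binary} constructs a classical model for binary outcomes, and Sec.~\ref{sec:werner} extends it to all POVMs on Werner states. Section~\ref{sec:loss} treats inefficient detectors, and Sec.~\ref{sec:discussion} lists open problems. One technical lemma is proved in the Appendix.

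\section{Instrumental scenario and classical states}
\label{sec:scenario}

An instrument $X$ influences a treatment $A$, which influences an outcome $B$. A latent source, independent of $X$, acts on both $A$ and $B$. The three variables take $l$, $m$ and $n$ values, and we call the parties producing $A$ and $B$ Alice and Bob. Following \cite{poderini}, the data consist of the observational table $p(a,b|x)$ and the interventional table $p(b|\Do a)$. They are \emph{classical} if
\begin{equation}
\label{eq:classical}
p(a,b|x)=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|a,\lambda),\qquad
p(b|\Do a)=\sum_\lambda p(\lambda)\,p(b|a,\lambda).
\end{equation}
Classical data form a polytope, whose valid linear constraints are the \emph{hybrid inequalities}. A state $\rho$ and POVMs $\{M_x^{(a)}\}_a$ and $\{N_a^{(b)}\}_b$ give
\begin{equation}
\label{eq:quantum}
p(a,b|x)=\tr[\rho\,M_x^{(a)}\otimes N_a^{(b)}],\qquad
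p(b|\Do a)=\tr[\rho\,\eye\otimes N_a^{(b)}].
\end{equation}
All Hilbert spaces below are finite dimensional. We call $\rho$ \emph{instrumentally classical} if the data \eqref{eq:quantum} are classical for all finite $l,m,n$ and all POVMs. A state that is Bell local for all POVMs has this property, since one can feed $a$ into Bob's input in a local model.

For $m=n=2$, the inequality $I_{l22}$ of \cite{poderini} has the correlator form
\begin{equation}
\label{eq:I}
|\mathcal I|\le1,\qquad \mathcal I=\corr{AB}_x-\corr{B}_{x'}+\corr{B}_{\Do1},
\end{equation}
where the brackets are expectations of $(-1)^{a+b}$ and $(-1)^b$. With $\mathsf A_x=M_x^{(0)}-M_x^{(1)}$ and $\mathsf B_a=N_a^{(0)}-N_a^{(1)}$, substitution of \eqref{eq:quantum} gives half of the CHSH expression,
\begin{equation}
\label{eq:chsh}
\mathcal I=\tfrac12\tr\big[\rho\,\big(\mathsf A_x\otimes(\mathsf B_0+\mathsf B_1)-\mathsf A_{x'}\otimes(\mathsf B_0-\mathsf B_1)\big)\big].
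\end{equation}

To handle all cardinalities at once we use the following criterion. It is the sufficiency part of Theorem~1 of Song \emph{et al.}~\cite{song}, and we recall the short argument.

\begin{lemma}
\label{lem:hall}
Suppose there are jointly distributed random variables $B_a$, one for each treatment, with $\Pr[B_a=b]=p(b|\Do a)$ and
\begin{equation}
\label{eq:hall}
\Pr[B_a\in S_a\ \text{for all }a]\le\sum_a\sum_{b\in S_a}p(a,b|x)
\end{equation}
for every $x$ and all nonempty sets of outcomes $S_a$. Then the data are classical.
\end{lemma}

\begin{proof}
By Strassen's theorem \cite{strassen}, distributions $P$ and $Q$ on finite sets have a coupling supported on a relation $R$ if $P(U)\le Q(R(U))$ for every set $U$, where $R(U)$ consists of the points related to some element of $U$. Fix $x$, let $P$ be the law of $\lambda=(B_a)_a$, and let $Q=p(\cdot,\cdot|x)$. Relate $\lambda$ to $(a,b)$ when $\lambda_a=b$.

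If $S_a$ is the projection of a nonempty $U$ on coordinate $a$, then $U\subseteq\prod_aS_a$ and $R(U)=\{(a,b):b\in S_a\}$. Thus \eqref{eq:hall} provides a coupling. Let $p(a|x,\lambda)$ be the conditional law of $a$ in this coupling, and let Bob output $\lambda_a$. This gives \eqref{eq:classical}.
\end{proof}

For quantum data, put $E_a=\sum_{b\in S_a}N_a^{(b)}$. Condition \eqref{eq:hall} then reads
\begin{equation}
\label{eq:target}
\Pr[B_a\in S_a\ \text{for all }a]\le\sum_a\tr[\rho\,M^{(a)}\otimes E_a]
\end{equation}
for each POVM $\{M^{(a)}\}$ used by Alice. We therefore only have to construct Bob's responses. When Alice holds a qubit we write
\begin{equation}
\label{eq:alice}
M^{(a)}=\mu_a(\eye+\vec r_a\cdot\pauli),\qquad \mu_a\ge0,\quad|\vec r_a|\le1,\quad\sum_a\mu_a=1,\quad\sum_a\mu_a\vec r_a=0 .
\end{equation}

\section{Binary outcomes and any number of treatments}
\label{sec:binary}

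\subsection{A classical model for the interventions}

Let $(\vec g_j,t_j)_{j\ge1}$ be a sequence of independent pairs, with $\vec g_j$ uniform on the unit sphere of a Euclidean space and $t_j$ independently uniform in $[0,1]$. For a nonzero vector $\vec u$ with $|\vec u|\le1$, say that $\vec u$ \emph{accepts} $j$ if $t_j<|\vec g_j\cdot\vec u|$. Define
\begin{equation}
\xi(\vec u)=\operatorname{sgn}(\vec g_j\cdot\vec u),\qquad j\text{ the first index accepted by }\vec u .
\end{equation}
Then $\xi(-\vec u)=-\xi(\vec u)$. Replacing every $\vec g_j$ by $-\vec g_j$ shows that the joint law of these signs is invariant under a global flip.

The density proportional to $|\vec g\cdot\vec u|$ comes from the Kochen-Specker qubit model \cite{ks}, and Degorre \emph{et al.}~\cite{degorre} sampled it by rejection to simulate the singlet. Using one sequence for all $\vec u$ is the correlated sampling technique of \cite{broder,kleinberg,holenstein}. Its disagreement probability has the CHSH expression as its denominator.

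\begin{lemma}
\label{lem:d}
For nonzero $\vec u,\vec u'$ in the unit ball,
\begin{equation}
\label{eq:d}
\Pr[\xi(\vec u)\ne\xi(\vec u')]=d(\vec u,\vec u'):=\frac{|\vec u-\vec u'|}{|\vec u-\vec u'|+|\vec u+\vec u'|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\gamma=\vec g\cdot\vec u$ and $\gamma'=\vec g\cdot\vec u'$, and consider the first index accepted by at least one of the vectors. If both accept it, the signs differ exactly when $\gamma\gamma'<0$. If only one does, the other sign is decided by later pairs and is an independent fair coin. Hence
\begin{equation}
\Pr[\xi(\vec u)\ne\xi(\vec u')]=
\frac{\mathbb E\big[\min(|\gamma|,|\gamma'|)\,1_{\gamma\gamma'<0}+\tfrac12\big||\gamma|-|\gamma'|\big|\big]}{\mathbb E\max(|\gamma|,|\gamma'|)} .
\end{equation}
The integrand in the numerator equals $\frac12|\gamma-\gamma'|$, and the one in the denominator equals $\frac12(|\gamma-\gamma'|+|\gamma+\gamma'|)$. By rotation invariance, $\mathbb E|\vec g\cdot\vec z|$ is a constant multiple of $|\vec z|$, which gives \eqref{eq:d}.
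\end{proof}

Now let $\vec u_a$ be vectors in the unit ball such that
\begin{equation}
\label{eq:pairs}
|\vec u_a+\vec u_{a'}|+|\vec u_a-\vec u_{a'}|\le2\qquad\text{for all }a\ne a'.
\end{equation}
Define uniformly distributed bits by
\begin{equation}
\label{eq:model}
(-1)^{B_a}=\xi(\vec u_a),
\end{equation}
using an independent fair coin when $\vec u_a=0$. Given bits $b_a$, put $\zeta_a=(-1)^{B_a+b_a}$ and $\tilde{\vec u}_a=(-1)^{b_a}\vec u_a$. Condition \eqref{eq:pairs} is unaffected by these signs, so Lemma~\ref{lem:d} gives
\begin{equation}
\label{eq:disagree}
\Pr[\zeta_a\ne\zeta_{a'}]\ge\tfrac12|\tilde{\vec u}_a-\tilde{\vec u}_{a'}| .
\end{equation}
This also holds if $a\neq a'$ and one of the vectors vanishes, since the left side is then $1/2$.

To pass from pairs to larger families, let $\zeta_a$ be any signs whose joint law is invariant under a global flip, and let $\mu_a$ be any probability weights. The indicator that all the signs agree is at most $(\sum_a\mu_a\zeta_a)^2$. Taking expectations,
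\begin{equation}
\label{eq:allplus}
2\Pr[\zeta_a=1\ \text{for all }a]\le1-2\sum_{a,a'}\mu_a\mu_{a'}\Pr[\zeta_a\ne\zeta_{a'}].
\end{equation}

\subsection{Completeness of the $I_{l22}$ inequality}

Call a binary measurement of Bob \emph{balanced} if $p(b|\Do a)=1/2$. When Alice holds a qubit and Bob's measurements are balanced, classicality can be checked two treatments at a time.

\begin{prop}
\label{prop:balanced}
Let $\rho$ be a state on $\mathbb C^2\otimes\mathcal H$. Fix any finite family of balanced binary measurements for Bob, and set $\vec u_a=\tr[\rho\,\pauli\otimes\mathsf B_a]$. The data are classical for every choice of Alice's POVMs if and only if \eqref{eq:pairs} holds. Otherwise some pair of treatments violates \eqref{eq:I}.
\end{prop}

\begin{proof}
Suppose \eqref{eq:pairs} fails, say for the treatments $0$ and $1$. Let Alice output only these two values, so that any classical model must obey \eqref{eq:I}. For $\mathsf A_x=\vec r\cdot\pauli$ and $\mathsf A_{x'}=\vec r'\cdot\pauli$, Eq.~\eqref{eq:chsh} gives $2\mathcal I=\vec r\cdot(\vec u_0+\vec u_1)-\vec r'\cdot(\vec u_0-\vec u_1)$. This exceeds $2$ for suitable unit vectors.

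Conversely, assume \eqref{eq:pairs}. Since $|\vec u_a|\le1$, we can use the responses \eqref{eq:model}, and it remains to verify \eqref{eq:target}. Let $O$ be the set of treatments for which $S_a$ is a singleton $\{b_a\}$. For $a\notin O$, the event $B_a\in S_a$ is certain and $E_a=\eye$. If $O$ is empty, both sides of \eqref{eq:target} equal $1$. Otherwise, merging all effects $M^{(a)}$ with $a\notin O$ into one effect labeled in $O$ cannot increase the right side. We may thus assume that Alice's POVM is supported on $O$.

By \eqref{eq:alice} and balance, the right side of \eqref{eq:target} is $\frac12(1+\sum_a\mu_a\vec r_a\cdot\tilde{\vec u}_a)$. Using $\sum_a\mu_a\vec r_a=0$, then $|\vec r_a-\vec r_{a'}|\le2$, and then \eqref{eq:disagree}, we find
\begin{align}
-\sum_a\mu_a\vec r_a\cdot\tilde{\vec u}_a
&=-\frac12\sum_{a,a'}\mu_a\mu_{a'}(\vec r_a-\vec r_{a'})\cdot(\tilde{\vec u}_a-\tilde{\vec u}_{a'})\nonumber\\
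&\le\sum_{a,a'}\mu_a\mu_{a'}|\tilde{\vec u}_a-\tilde{\vec u}_{a'}|
\le2\sum_{a,a'}\mu_a\mu_{a'}\Pr[\zeta_a\ne\zeta_{a'}].
\end{align}
Together with \eqref{eq:allplus}, this is \eqref{eq:target}.
\end{proof}

For a two-qubit state, let $\tau_1\ge\tau_2\ge\tau_3$ be the singular values of the matrix $T_{ij}=\tr[\rho\,\sigma_i\otimes\sigma_j]$. The Horodecki criterion \cite{horodecki} states that the maximal CHSH value over spin measurements is
\begin{equation}
\label{eq:horodecki}
\max_{|\vec s|=|\vec s'|=1}\big(|T(\vec s+\vec s')|+|T(\vec s-\vec s')|\big)=2\sqrt{\tau_1^2+\tau_2^2}.
\end{equation}
In a Bell test this number decides the violation of one inequality. Here it decides all hybrid inequalities with binary outcomes.

\begin{prop}
\label{prop:horodecki}
Let $\rho$ be a two-qubit state with $\tr_A\rho=\eye/2$. Its data are classical for $n=2$, all $l$ and $m$, and all POVMs if and only if $\tau_1^2+\tau_2^2\le1$.
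\end{prop}

\begin{proof}
A spin measurement $\mathsf B_a=\vec s_a\cdot\pauli$ is balanced and has $\vec u_a=T\vec s_a$. For such measurements, the claim follows from Proposition~\ref{prop:balanced} and \eqref{eq:horodecki}.

Every binary qubit POVM is a mixture of spin measurements and the two constant measurements. The data are affine in each of Bob's POVMs separately, so by convexity it only remains to allow constant ones. For these, let $B_a$ be the corresponding constant. If $S_a$ omits that value, the left side of \eqref{eq:target} vanishes. Otherwise the event is certain and $E_a=\eye$, and the previous proof applies with $a$ left out of $O$.
\end{proof}

In particular, this settles all Bell-diagonal states when Bob's measurements are projective and Alice's are arbitrary.

\subsection{Arbitrary dimension}

In Bell tests with binary outputs and uniform marginals, the largest visibility at which all quantum correlations become local is $1/K_G<0.6$, where $K_G$ is the real Grothendieck constant \cite{acin}. The instrumental counterpart of this constant can be computed exactly. We let each setting choose between two treatments, out of arbitrarily many.

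\begin{prop}
\label{prop:dimension}
Consider quantum data in any dimension, with balanced binary outcomes and at most two nonzero effects $M_x^{(a)}$ for each $x$. Replace Bob's outcome by a fair coin with probability $1-v$. The resulting data are classical for $v\le1/\sqrt2$, and this constant is optimal.
\end{prop}

\begin{proof}
Regard $\vec u_a=v(\eye\otimes\mathsf B_a)\sqrt\rho$ as vectors, with inner product $\operatorname{Re}\tr[Y^\dagger Z]$. They satisfy $|\vec u_a|\le v\le1/\sqrt2$, so \eqref{eq:pairs} follows from the parallelogram law. Use the responses \eqref{eq:model}. Bob's noisy effects are $\frac12(\eye\pm v\mathsf B_a)$.

Fix a setting supported on $\{a,a'\}$. If $S_{a'}=\{0,1\}$, the right side of \eqref{eq:target} is at least $\tr[\rho\,\eye\otimes E_a]=\Pr[B_a\in S_a]$, which suffices. The case $S_a=\{0,1\}$ is symmetric. If both sets are singletons, the right side equals $\frac12+\frac14\vec r\cdot(\tilde{\vec u}_a-\tilde{\vec u}_{a'})$, where $\vec r=((M^{(a)}-M^{(a')})\otimes\eye)\sqrt\rho$ has norm at most $1$. The left side is at most $\frac12\Pr[\zeta_a=\zeta_{a'}]\le\frac12-\frac14|\tilde{\vec u}_a-\tilde{\vec u}_{a'}|$, by \eqref{eq:disagree}. This proves \eqref{eq:target}.

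For optimality, the singlet with the optimal CHSH measurements gives $\mathcal I=\sqrt2\,v$.
\end{proof}

\section{Werner states and generalized measurements}
\label{sec:werner}

For Werner states we can remove every restriction on the measurements. This is our main result.

\begin{prop}
\label{prop:werner}
The state $\rho_v$ is instrumentally classical if and only if $v\le1/\sqrt2$. In particular, for $1/K_G(3)<v\le1/\sqrt2$, a range containing $[0.6961,0.7071]$, it is Bell nonlocal and violates no hybrid inequality.
\end{prop}

Bob will draw two candidate outcomes privately and let $\xi$ choose between them. Drawing a pair of outcomes is familiar from the simulation of qubit POVMs by projective measurements, where it costs a factor $\sqrt{2/3}$ in visibility \cite{oszmaniec,hirsch}. We avoid this loss by allowing vectors longer than $1/\sqrt2$, which may violate \eqref{eq:pairs}. The next lemma bounds the error caused by the excess length. It also identifies a gain from the cases where both candidates, or neither, lie in $S_a$. On average the gain will cover the error. We write $\hat{\vec u}=\vec u/\max(1,|\vec u|)$.

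\begin{lemma}
\label{lem:key}
Let $\mu_a>0$ and unit vectors $\vec r_a$ satisfy \eqref{eq:alice}, and set $W_{aa'}=\mu_a\mu_{a'}(1-\vec r_a\cdot\vec r_{a'})$. For each $a$, let a number $\theta_a$, a vector $\vec u_a\in\mathbb R^3$ and an event $F_a$ be of one of the following types:
\begin{enumerate}
\item $\theta_a=1$, $\vec u_a=0$, and $F_a$ is certain;
\item $\theta_a=-1$, $\vec u_a=0$, and $F_a$ is impossible;
\item $\theta_a=0$, $|\vec u_a|^2\ge1/2$, and $F_a=\{\xi(\hat{\vec u}_a)=1\}$.
\end{enumerate}
Put $\epsilon_a=2|\vec u_a|^2+\theta_a^2-1$. Then
\begin{equation}
\label{eq:key}
2\Pr\Big[\bigcap_aF_a\Big]\le\sum_a\mu_a\Big(1+\theta_a-\vec r_a\cdot\vec u_a+\frac{\epsilon_a}4\Big)-\frac18\sum_{a,a'}W_{aa'}(\theta_a-\theta_{a'})^2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:key}. Note that $W$ is symmetric and nonnegative, with
\begin{equation}
\label{eq:W}
W_{aa}=0,\qquad\sum_{a'}W_{aa'}=\mu_a .
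\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:werner}]
For $v>1/\sqrt2$, Proposition~\ref{prop:horodecki} gives a violation. For $v<1/\sqrt2$, the state is a mixture of $\rho_{1/\sqrt2}$ and a product state. So we fix $v=1/\sqrt2$.

\emph{Bob's responses.} Bob can merge outcomes locally, so we may split his effects into rank-one parts. Dropping the label $a$ for the moment, his POVM is
\begin{equation}
N^{(b)}=w_b(\eye+\vec s_b\cdot\pauli),\qquad|\vec s_b|=1,\quad\sum_bw_b=1,\quad\sum_bw_b\vec s_b=0 .
\end{equation}
Draw an ordered pair $(b,b')$ with probability $w_bw_{b'}(1-\vec s_b\cdot\vec s_{b'})$. This is a distribution, and both of its marginals equal $w$. The draws for different treatments are independent of each other and of $\xi$. Set
\begin{equation}
\vec y=v\,\frac{\vec s_b-\vec s_{b'}}{1-\vec s_b\cdot\vec s_{b'}},\qquad\text{so that}\qquad|\vec y|^2=\frac1{1-\vec s_b\cdot\vec s_{b'}}\ge\frac12 .
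\end{equation}
The response is $B=b$ if $\xi(\hat{\vec y})=1$, and $B=b'$ otherwise. Given the pair, this sign is fair. Hence $B$ has law $w$, which is the required interventional distribution.

\emph{Moments.} For a set $S$ of outcomes, let $\alpha=\sum_{b\in S}w_b$ and $\vec e=\sum_{b\in S}w_b\vec s_b$, so that $E=\alpha\eye+\vec e\cdot\pauli$. Define
\begin{equation}
\theta=1_S(b)+1_S(b')-1,\qquad\vec u=\big(1_S(b)-1_S(b')\big)\vec y .
\end{equation}
Given the pair, $\theta$, $\vec u$ and the event $\{B\in S\}$ are of one of the three types in Lemma~\ref{lem:key}. Averaging over the pair gives $\mathbb E\,\theta=2\alpha-1$ and
\begin{align}
\mathbb E\,\vec u&=2v\sum_{b\in S,\,b'\notin S}w_bw_{b'}(\vec s_b-\vec s_{b'})=2v\,[(1-\alpha)\vec e+\alpha\vec e]=2v\,\vec e,\\
\mathbb E\,|\vec u|^2&\le2\sum_{b\in S,\,b'\notin S}w_bw_{b'}=2\alpha(1-\alpha)=\tfrac12\big[1-(\mathbb E\,\theta)^2\big].
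\end{align}
Pairs with $\vec s_b=\vec s_{b'}$ are never drawn. They contribute zero to the first sum and account for the inequality in the second. The last line is equivalent to
\begin{equation}
\label{eq:variance}
\mathbb E\,\epsilon\le\operatorname{Var}\theta .
\end{equation}

\emph{Verification of \eqref{eq:target}.} The right side is linear in Alice's POVM, so it suffices to consider extremal POVMs. If one effect $M$ is invertible and another effect $M'$ is nonzero, the perturbations $M\pm\delta M'$, $(1\mp\delta)M'$ show that the POVM is not extremal. Thus either some $M^{(a)}=\eye$, or all nonzero effects have rank one. In the first case, the right side of \eqref{eq:target} is $\Pr[B_a\in S_a]$ and the inequality holds.

In the second case, discard the treatments with $\mu_a=0$, which can only increase the left side. Apply Lemma~\ref{lem:key} conditionally on all the pairs, and then average. For $a\ne a'$, independence gives $\mathbb E(\theta_a-\theta_{a'})^2\ge\operatorname{Var}\theta_a+\operatorname{Var}\theta_{a'}$. By \eqref{eq:W} and \eqref{eq:variance},
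\begin{equation}
\frac18\sum_{a,a'}W_{aa'}\,\mathbb E(\theta_a-\theta_{a'})^2\ge\frac14\sum_a\mu_a\operatorname{Var}\theta_a\ge\frac14\sum_a\mu_a\,\mathbb E\,\epsilon_a .
\end{equation}
The average of \eqref{eq:key} therefore yields
\begin{equation}
\Pr[B_a\in S_a\ \text{for all }a]\le\sum_a\mu_a(\alpha_a-v\,\vec r_a\cdot\vec e_a)=\sum_a\tr[\rho_v\,M^{(a)}\otimes E_a].
\end{equation}
By Lemma~\ref{lem:hall}, the data are classical. Bell nonlocality in the stated range is the result of \cite{acin,designolle}.
\end{proof}

Propositions~\ref{prop:horodecki} and \ref{prop:werner} also give the exact thresholds for purely observational tests. The classical models clearly remain valid. For the violations one adds a third setting that forces $A=1$, as in \cite{himbeeck}. Its statistics determine $p(b|\Do1)$ in any classical model, so \eqref{eq:I} applies.

\section{Inefficient detectors and larger hybrid inequalities}
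\label{sec:loss}

The balance assumption cannot be dropped from Proposition~\ref{prop:balanced}. Take $n=2$, with $m$ treatments and one setting $x=aa'$ for each pair $a<a'$.

\begin{prop}
\label{prop:loss}
For every integer $j\ge1$, classical data satisfy
\begin{equation}
\label{eq:J}
J_{m,j}=\sum_{a<a'}\big[1-p(a,0|aa')-p(a',0|aa')\big]-j\sum_ap(1|\Do a)+\binom{j+1}2\ge0 .
\end{equation}
Let $\omega_\eta=\eta\,|\Psi^-\rangle\langle\Psi^-|+(1-\eta)\,\frac{\eye}2\otimes|\varnothing\rangle\langle\varnothing|$, where $|\varnothing\rangle$ is orthogonal to Bob's qubit and marks its loss. This state satisfies CHSH and \eqref{eq:I} for $\eta\le1/\sqrt2$. It violates $J_{4,1}\ge0$ for $\eta>1/(\sqrt6-1)\approx0.690$, and it violates some inequality \eqref{eq:J} for every $\eta>2/3$.
\end{prop}

\begin{proof}
In a classical model we can absorb Bob's randomness into $\lambda$, which defines bits $B_a$. The event $B_a=B_{a'}=1$ excludes observing $(a,0)$ or $(a',0)$, so its probability is at most the bracket in \eqref{eq:J}. The integer $K=\sum_aB_a$ satisfies $(K-j)(K-j-1)\ge0$, as in the Dawson-Sankoff bound \cite{dawson}. Equivalently, $\binom K2-jK+\binom{j+1}2\ge0$. Taking expectations proves \eqref{eq:J}.

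The extremal observables for Alice are $\pm\eye$ and spin observables. If one of her two observables is $\pm\eye$, CHSH holds. If both are spin observables, the loss term contributes nothing, and the CHSH value is at most $2\sqrt2\,\eta$. By \eqref{eq:chsh}, inequality \eqref{eq:I} then also holds for $\eta\le1/\sqrt2$.

For the violations, let $N_a^{(1)}$ project onto the qubit state with Bloch vector $\vec s_a$, so that a loss is recorded as $b=0$. On the setting $aa'$, Alice measures the spin along $\vec s_a-\vec s_{a'}$. She outputs $a$ for the result $+1$ and $a'$ for $-1$. Then
\begin{equation}
J_{m,j}=\frac\eta2\sum_{a<a'}\Big(1-\frac{|\vec s_a-\vec s_{a'}|}2\Big)-\frac{jm\eta}2+\binom{j+1}2 .
\end{equation}
A regular tetrahedron has $|\vec s_a-\vec s_{a'}|=\sqrt{8/3}$, giving $J_{4,1}=1-(\sqrt6-1)\eta$. Two independent uniform points on the sphere have mean distance $4/3$, so for each $m$ some configuration has average distance at least $4/3$. With $j=\lfloor m\eta/2\rfloor$, it gives $J_{m,j}\le m^2(\eta/12-\eta^2/8)+O(m)$. This is negative for large $m$ whenever $\eta>2/3$.
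\end{proof}

These measurements have $|\vec u_a|=\eta$, so they satisfy \eqref{eq:pairs} for $\eta\le1/\sqrt2$ and fail only the balance condition. For a singlet and a perfect detector on Alice's side, additional treatments thus lower the efficiency required of Bob from $1/\sqrt2$ to at most $2/3$. This concerns a fixed state. The threshold $1/2$ found in \cite{poderini}, and reviewed in \cite{sarubi}, involves an optimization over partially entangled states.

\section{Discussion}
\label{sec:discussion}

The smallest observational-interventional polytope is equivalent to the CHSH polytope, but the instrumental and Bell scenarios do not detect the same states. Under arbitrary POVMs, the two-qubit Werner family has four distinct thresholds,
\begin{equation}
\frac13<\frac12<\frac1{K_G(3)}<\frac1{\sqrt2},
\end{equation}
for entanglement, steering, Bell nonlocality and instrumental nonclassicality. Lemma~\ref{lem:hall} explains why the last gap is possible. In a Bell test, Alice's answer must be correctly correlated with every measurement that Bob might choose. In an instrumental test it is only compared with the measurement that it selects, and interventions add only Bob's marginals. For an experiment with a singlet limited by white noise, the two-setting test of \cite{poderini} already has the best possible critical visibility.

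Several questions remain open. We have not proved Proposition~\ref{prop:horodecki} for more than two outcomes, except for Werner states. We also do not know whether it holds for all two-qubit states, since the counterexample of Sec.~\ref{sec:loss} uses a third level on Bob's side. Finally, it would be interesting to know whether Proposition~\ref{prop:dimension} survives when a setting can lead to more than two treatments.

\appendix

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

We first need a version of \eqref{eq:disagree} for vectors of arbitrary length. Formula \eqref{eq:d} defines $d$ for all nonzero vectors, and $d$ is unchanged when both are multiplied by the same positive number. Write $(y)_+=\max(y,0)$.

\begin{lemma}
\label{lem:long}
For all nonzero $\vec u,\vec u'$,
\begin{equation}
|\vec u-\vec u'|\le2d(\vec u,\vec u')+\tfrac12\big(|\vec u|^2+|\vec u'|^2-1\big)_+ .
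\end{equation}
\end{lemma}

\begin{proof}
Let $L=|\vec u-\vec u'|+|\vec u+\vec u'|$, so that $|\vec u-\vec u'|=Ld$. The claim is clear if $L\le2$. Otherwise put $L=2+y$ with $y>0$, and $k=d^2+(1-d)^2$. The parallelogram law gives $|\vec u|^2+|\vec u'|^2=kL^2/2$. It therefore suffices to show that
\begin{equation}
\frac{kL^2-2}4-dy=\frac{(1-2d)^2}2+(1-d)(1-2d)\,y+\frac k4\,y^2
\end{equation}
is nonnegative. For $d\le1/2$, all three coefficients are nonnegative. For $d>1/2$, the discriminant is $(1-2d)^3/2<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $I_+$, $I_-$ and $O$ be the sets of indices with $\theta_a=1$, $-1$ and $0$. We write $\mu(\cdot)$ and $W(\cdot,\cdot)$ for sums of weights over these sets. The term subtracted in \eqref{eq:key} equals
\begin{equation}
\label{eq:gain}
\tfrac14W(O,I_+\cup I_-)+W(I_+,I_-).
\end{equation}

Replacing $\vec u_a$ by $\hat{\vec u}_a$ leaves $F_a$ unchanged. It also does not increase the right side of \eqref{eq:key}, because for $|\vec u|>1$,
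\begin{equation}
\vec r\cdot(\vec u-\hat{\vec u})\le|\vec u|-1\le\tfrac12(|\vec u|^2-1).
\end{equation}
We may thus assume $|\vec u_a|\le1$. For $a\in O$ we then have
\begin{equation}
\label{eq:length}
0\le\epsilon_a\le1,\qquad|\vec u_a|\le\frac{1+|\vec u_a|^2}2=\frac34+\frac{\epsilon_a}4 .
\end{equation}

Suppose first that $I_-\ne\emptyset$. The left side of \eqref{eq:key} is zero. By \eqref{eq:length}, the first sum on the right is at least $\frac14\mu(O)+2\mu(I_+)$. By \eqref{eq:W}, the quantity \eqref{eq:gain} is at most $\frac14\mu(O)+\mu(I_+)$. So the inequality holds. If $I_-=O=\emptyset$, both sides equal $2$.

It remains to treat $I_-=\emptyset$ and $O\ne\emptyset$. From now on all sums run over $O$. Define
\begin{equation}
\kappa=\sum_a\mu_a,\qquad
\vec z=\sum_a\mu_a\vec r_a,\qquad
\mathcal E=\frac14\sum_a\mu_a\epsilon_a,\qquad
\Delta=\frac2{\kappa^2}\sum_{a,a'}\mu_a\mu_{a'}\,d(\vec u_a,\vec u_{a'}).
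\end{equation}
By \eqref{eq:alice}, $|\vec z|\le\min(\kappa,1-\kappa)$. Lemma~\ref{lem:d} and \eqref{eq:allplus}, with weights $\mu_a/\kappa$, bound the left side of \eqref{eq:key} by $1-\Delta$. The quantity \eqref{eq:gain} is at most $(1-\kappa)/4$. Hence it suffices to prove
\begin{equation}
\label{eq:goal}
\sum_a\mu_a\vec r_a\cdot\vec u_a\le\Delta+\tfrac34(1-\kappa)+\mathcal E .
\end{equation}
We split the left side as
\begin{equation}
\label{eq:split}
\sum_a\mu_a\vec r_a\cdot\vec u_a=\frac1{2\kappa}\sum_{a,a'}\mu_a\mu_{a'}(\vec r_a-\vec r_{a'})\cdot(\vec u_a-\vec u_{a'})+\frac{\vec z}\kappa\cdot\sum_a\mu_a\vec u_a .
\end{equation}
By \eqref{eq:length}, the second term is at most $\frac34(1-\kappa)+|\vec z|\,\mathcal E/\kappa$.

For the first term, let $h_{aa'}=|\vec r_a-\vec r_{a'}|/2\le1$. Fix a pair, write $h=h_{aa'}$, and put $\bar\epsilon=(\epsilon_a+\epsilon_{a'})/2\in[0,1]$. Then $|\vec u_a|^2+|\vec u_{a'}|^2=1+\bar\epsilon$, and
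\begin{equation}
\kappa^2h^2(1+\bar\epsilon)-1\le h^2\big[\kappa^2\bar\epsilon-(1-\kappa^2)\big]\le h^2\,\bar\epsilon\,(2\kappa^2-1).
\end{equation}
Lemma~\ref{lem:long}, applied to $\kappa h\,\vec u_a$ and $\kappa h\,\vec u_{a'}$, therefore gives
\begin{equation}
\kappa h\,|\vec u_a-\vec u_{a'}|\le2d(\vec u_a,\vec u_{a'})+\tfrac12h^2\,\bar\epsilon\,(2\kappa^2-1)_+ ,
\end{equation}
which also holds trivially for $h=0$. Multiply by $\mu_a\mu_{a'}/\kappa^2$ and sum over the pairs. Since $\mu_a\mu_{a'}h_{aa'}^2=W_{aa'}/2$, Eq.~\eqref{eq:W} gives
\begin{equation}
\sum_{a,a'}\mu_a\mu_{a'}h_{aa'}^2\,\frac{\epsilon_a+\epsilon_{a'}}2\le\frac12\sum_a\mu_a\epsilon_a=2\mathcal E .
\end{equation}
So the first term of \eqref{eq:split} is at most $\Delta+(2-\kappa^{-2})_+\,\mathcal E$.

Inequality \eqref{eq:goal} now follows from
\begin{equation}
(2-\kappa^{-2})_++|\vec z|/\kappa\le1 .
\end{equation}
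If the first summand vanishes, this is the bound $|\vec z|\le\kappa$. Otherwise $|\vec z|\le1-\kappa$ bounds the sum by $1+\kappa^{-1}-\kappa^{-2}\le1$.
\end{proof}

\end{document}
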